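# A Square-Root Approximation Threshold for Robust Model Predictive Control using Causal Affine State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the finite-horizon problem solved in robust model predictive control of linear discrete-time systems with time-varying, norm-bounded, block-structured uncertainty. A causal affine state feedback must keep the Euclidean norms of $m$ signals (costs or two-sided constraints) below a common level. With a separate S-procedure multiplier for each signal, the design problem consists of $m$ bilinear matrix inequalities. One such inequality can be linearized without loss, so merging all $m$ into one gives a semidefinite program whose level is within a factor $\sqrt m$ of the bilinear optimum. The main result is that this factor cannot be improved. For every fixed $m\ge2$ and $\alpha<\sqrt m$, and every sufficiently long fixed horizon, it is NP-hard to compute a level that is valid for affine feedback and within a factor $\alpha$ of that optimum. At horizon two, every factor below $\sqrt{m+3}/2$ is already NP-hard. The threshold $\sqrt m$ also holds for infinite-horizon design of a static gain by invariant ellipsoids. The plant dimension is part of the input, and the lower bounds do not cover nonlinear feedback.

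## I. Introduction

Model predictive control (MPC) chooses each input by optimizing a prediction of the plant over a finite horizon. In robust MPC (RMPC), the prediction must satisfy the constraints for every admissible uncertainty, and it pays to optimize over feedback laws. For additive disturbances, optimization over causal affine state feedback is convex [2].

For structured model uncertainty, two approaches based on linear matrix inequalities (LMIs) are in use. The first certifies all specifications with one Lyapunov function and one multiplier, as in multi-objective Lyapunov shaping [3]. It yields convex problems over infinite [4] and finite [5], [6] horizons. The second gives the cost and each constraint its own multiplier [7]. This is less conservative, but the inequalities are bilinear.

Georgiou, Tahir, Jaimoukha and Evangelou [1] take an intermediate route. They merge all constraint inequalities into one, which leaves two bilinear inequalities, and they linearize both around a feasible point computed offline. Their examples show little loss. This raises a question: is merging only a way to save computation, or is its worst-case loss unavoidable for any efficient design?

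Existing complexity results do not answer this. General bilinear matrix inequalities are NP-hard [8], as are stabilization with bounded gains [9] and static output-feedback stabilization [10], [11]. Here the state is measured and the gains are restricted only by causality. Topological obstructions to LMI reformulation [12] concern the set of all solutions and give no approximation bound. The square-root bounds of [13] compare affine with nonlinear policies, in a setting where the best affine policy is easy to compute.

This paper makes three contributions. Firstly, a single bilinear inequality, including the merged inequality of [1] with its free weights, is shown to be equivalent to LMIs that need no initial point. Secondly, merging $m$ norm specifications is shown to lose at most a factor $\sqrt m$. Both results adapt known tools [5], [6], [14]. Finally, and mainly, every smaller constant factor is shown to be NP-hard for affine feedback, whatever method is used to verify robustness. At horizon $N$, the hardness factor is at least $\sqrt{m(1-16/N)}$ for $N>16$. In particular, either inequality of [1, Theorem 4] can be linearized exactly, while the pair is NP-hard at $N=2$.

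Section II states the problem. Sections III and IV give the linearization and the upper bound. Section V proves the lower bound, and Section VI extends it. Sections VII and VIII contain examples and conclusions.

*Notation.* We write $\mathcal H(A)=A+A^T$, $\operatorname{sym}A=(A+A^T)/2$ and $\operatorname{skw}A=(A-A^T)/2$. The $i$-th row of $A$, as a column vector, is $A^{(i)}$. The entrywise product is $\circ$, the vector of ones is $\mathbf 1$, and $*$ marks a block fixed by symmetry. For quadratic forms, $a\prec b$ means that $b-a$ is positive definite. Semidefinite programs (SDPs) of polynomial size are regarded as tractable, as is customary. Two standard facts are used [15].

**Lemma 1.**

(a) (Dualization.) Let $\Xi=\Xi^T$ be nonsingular with exactly $r$ positive eigenvalues, and let $\mathcal V$ be a subspace of dimension $r$. Then $\Xi$ is positive definite on $\mathcal V$ if and only if $\Xi^{-1}$ is negative definite on $\mathcal V^\perp$.

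(b) (Finsler.) If a quadratic form $a(v)$ is negative definite on $\ker B$, then $a(v)-c\|Bv\|^2\prec0$ for all large $c$.

## II. Problem Statement

### A. System Description

For $k=0,\dots,N$ and a given $x_0$, consider

$$
\begin{aligned}
x_{k+1}&=Ax_k+B_uu_k+B_pp_k,\\
q_k&=C_qx_k+D_{qu}u_k+\bar d_k,\qquad p_k=\Delta_kq_k,\\
z_k&=C_zx_k+D_{zu}u_k+D_{zp}p_k-\bar z_k .
\end{aligned}\tag{1}
$$

Coefficients and dimensions may depend on $k$, and $u_N$ and $x_{N+1}$ are empty. Each $\Delta_k$ is block diagonal, with real full blocks and real repeated scalar blocks, and $\|\Delta_k\|\le1$. It may vary arbitrarily with $k$. Bounded disturbances enter through $\bar d_k$, as in [1].

Throughout, a *policy* is a causal affine state feedback

$$u_k=\upsilon_k+\sum_{j\le k}K_{kj}x_j.\tag{2}$$

Bold letters denote signals stacked over time. The vector $\mathbf z$ is partitioned into $m$ *specifications* $\mathbf z^1,\dots,\mathbf z^m$. The requirement $\|\mathbf z^i\|\le\beta$ describes a normalized quadratic cost or, for scalar $\mathbf z^i$, a two-sided constraint.

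### B. Algebraic Formulation

Let $\Psi$ be the multiplier set of [1]. It consists of the block-diagonal triples $(S,R,G)$ whose blocks are as follows:

- For a full block, they are $(sI,sI,0)$ with $s>0$.
- For a repeated scalar, they are $(S_j,S_j,G_j)$ with $S_j\succ0$ and $G_j=-G_j^T$.

Let $\Sigma$ be the set of forms

$$\sigma(q,p)=\begin{bmatrix}q\\p\end{bmatrix}^T\begin{bmatrix}R&G\\G^T&-S\end{bmatrix}\begin{bmatrix}q\\p\end{bmatrix},\qquad (S,R,G)\in\Psi .$$

This is a convex cone, and $\sigma(q,\Delta q)\ge0$ for every admissible $\Delta$. Matrix inversion maps $\Sigma$ onto itself. For a full block this is clear. For a repeated scalar, the inverse has parameters $(S',S',G')$ determined by $S'-G'=(S_j+G_j)^{-1}$, and $S'\succ0$.

**Lemma 2.** Let $\Lambda\succ0$, $\Gamma=\Gamma^T$, $y=H_yw+H_{yp}p$ and $q=H_qw+H_{qp}p$. Some $\sigma\in\Sigma$ satisfies

$$y^T\Lambda^{-1}y+\sigma(q,p)\prec w^T\Gamma w\tag{3}$$

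as forms in $(w,p)$ if and only if some $(S,R,G)\in\Psi$ satisfies

$$
\begin{bmatrix}
\Lambda&H_y&H_{yp}G^T&H_{yp}S\\
*&\Gamma&H_q^T&0\\
*&*&R+\mathcal H(H_{qp}G^T)&H_{qp}S\\
*&*&*&S
\end{bmatrix}\succ0.\tag{4}
$$

*Proof.* Both conditions imply $\Gamma\succ0$. Put

$$\Xi=\operatorname{diag}\left(\Lambda,\begin{bmatrix}R&-G\\-G^T&-S\end{bmatrix},-\Gamma^{-1}\right).$$

This matrix has exactly $\dim y+\dim q$ positive eigenvalues. By Schur complements on its second and fourth blocks, (4) says that $\Xi$ is positive definite on the subspace of vectors

$$(\xi,\ \eta,\ -H_{yp}^T\xi-H_{qp}^T\eta,\ -H_y^T\xi-H_q^T\eta).$$

The orthogonal complement consists of the vectors $(y,q,p,w)$. Lemma 1(a) gives (3), with $\sigma$ defined by the inverse of the middle block of $\Xi$. These inverses range over $\Sigma$. ∎

### C. RMPC Problem

Multiply the constants $x_0,\bar d_k,\bar z_k,\upsilon_k$ by a scalar $\rho$, and treat $\mathbf p$ as free. Under a policy, every signal is then linear in $(\rho,\mathbf p)$. The policy *certifies* $\mathbf z^i$ at level $\beta>0$ if there are $\sigma_0,\dots,\sigma_N\in\Sigma$ with

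$$\|\mathbf z^i\|^2+\sum_k\sigma_k(q_k,p_k)\prec\beta^2\rho^2.\tag{5}$$

By Lemma 2 with $\Lambda=I$ and $\Gamma=\beta^2$, this is the bilinear cost inequality of [1, Theorem 1]. Define three levels, each an infimum over policies:

- $\beta_{\rm rob}$ is the least worst-case value of $\max_i\|\mathbf z^i\|$.
- $\beta_{\rm sep}$ is the least level at which one policy certifies every $\mathbf z^i$, with separate multipliers for each $i$.
- $\beta_{\rm one}$ is the least level at which a policy certifies the whole vector $\mathbf z$.

The question is how closely the bilinear optimum $\beta_{\rm sep}$ can be approached efficiently.

## III. Exact Linearization of a Single Inequality

Stagewise LMIs of the following kind appear in [5], [6], and the convexity of scaled state-feedback synthesis goes back to [14]. We need two further properties. The LMIs must lose nothing against the stacked inequality with full-memory feedback, and the weights and centres must remain free variables.

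**Theorem 1.** Let $\Lambda_0,\dots,\Lambda_N\succ0$ and $\theta\in\mathbb R$. The following are equivalent.

(i) Some policy and some $\sigma_k\in\Sigma$ satisfy

$$\sum_k\left(z_k^T\Lambda_k^{-1}z_k+\sigma_k(q_k,p_k)\right)\prec\theta\rho^2.\tag{6}$$

(ii) There are vectors $\bar x_k,\bar u_k$, scalars $\tau_k$ with $\tau_{N+1}=0$, matrices $X_k\succ0$ and $Y_k$, and $(S_k,R_k,G_k)\in\Psi$ such that

$$\begin{bmatrix}\theta-\tau_0&*\\x_0-\bar x_0&X_0\end{bmatrix}\succ0\tag{7}$$

and, for each $k$, (4) holds with $H_{qp}=0$ and

$$
\begin{gathered}
\Lambda=\operatorname{diag}(X_{k+1},\Lambda_k),\qquad \Gamma=\operatorname{diag}(\tau_k-\tau_{k+1},X_k),\qquad H_{yp}=\begin{bmatrix}B_p\\D_{zp}\end{bmatrix},\\
H_y=\begin{bmatrix}A\bar x_k+B_u\bar u_k-\bar x_{k+1}&AX_k+B_uY_k\\ C_z\bar x_k+D_{zu}\bar u_k-\bar z_k&C_zX_k+D_{zu}Y_k\end{bmatrix},\\
H_q=\begin{bmatrix}C_q\bar x_k+D_{qu}\bar u_k+\bar d_k&C_qX_k+D_{qu}Y_k\end{bmatrix}.
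\end{gathered}
$$

If (ii) holds, the memoryless policy $u_k=\bar u_k+Y_kX_k^{-1}(x_k-\bar x_k)$ satisfies (i). The conditions in (ii) are LMIs jointly in the listed variables and in $\theta,\Lambda_k,\bar z_k,x_0$.

*Proof.* Set $V_{N+1}=0$ and

$$V_k(\rho,x)=(x-\rho\bar x_k)^TX_k^{-1}(x-\rho\bar x_k)+\tau_k\rho^2.\tag{8}$$

Write $x=\rho\bar x_k+X_kv$ and $u=\rho\bar u_k+Y_kv$. By Lemma 2 with $w=(\rho,v)$, the $k$-th LMI is solvable in $(S_k,R_k,G_k)$ exactly when some $\sigma_k\in\Sigma$ satisfies

$$z^T\Lambda_k^{-1}z+\sigma_k(q,p)+V_{k+1}(\rho,x^+)\prec V_k(\rho,x)\tag{9}$$

in $(\rho,x,p)$, where $x^+$ is the next state. Also, (7) says that $V_0(1,x_0)<\theta$. Summing these inequalities proves that (ii) implies (i).

Now assume (i). Choose $\varepsilon>0$ so small that $\sum_k\ell_k\prec\theta\rho^2$ under the given policy, where

$$\ell_k=z_k^T\Lambda_k^{-1}z_k+\sigma_k(q_k,p_k)+\varepsilon(\rho^2+\|x_k\|^2+\|p_k\|^2).$$

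We construct positive semidefinite forms $V_k$ backwards from $V_{N+1}=0$ such that, under this policy,

$$\sum_{j<k}\ell_j+V_k(\rho,x_k)\prec\theta\rho^2\quad\text{in }(\rho,p_0,\dots,p_{k-1}).\tag{10}$$

Suppose (10) holds for $k+1$. Setting $\rho=0$ and $p_0=\dots=p_{k-1}=0$ makes all states and inputs up to time $k$ vanish. Hence $\ell_k+V_{k+1}$, viewed as a form in $(\rho,x,u,p)$, is strictly concave in $p$.

Its maximum over $p$ is a quadratic form in $(\rho,x,u)$. Taking $p=0$ shows that this form is at least $\varepsilon(\rho^2+\|x\|^2)$. Its minimum over $u$ is therefore attained by a linear function of $(\rho,x)$, and

$$V_k=\min_u\max_p\,(\ell_k+V_{k+1})$$

is positive definite. Substituting the maximizing $p_k$ into (10) for $k+1$ gives (10) for $k$.

Completing the square puts $V_k$ in the form (8), and the minimizing $u$ defines $\bar u_k$ and $Y_k$. Dropping the $\varepsilon$-term gives (9), and (10) for $k=0$ gives (7). ∎

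## IV. Single LMI Approach for Several Specifications

Stacking outputs is a familiar device in multi-objective control. Together with Theorem 1, it gives the following guarantee.

**Theorem 2.** The levels satisfy

$$\beta_{\rm rob}\le\beta_{\rm sep}\le\beta_{\rm one}\le\sqrt m\,\beta_{\rm sep}.\tag{11}$$

Moreover, $\beta_{\rm one}^2$ is the infimum of $\theta$ in Theorem 1(ii) with $\Lambda_k=I$. This is an SDP whose size is linear in the horizon.

*Proof.* Evaluating (5) on an admissible trajectory gives the first inequality. The second follows from $\|\mathbf z^i\|\le\|\mathbf z\|$. For the third, add the $m$ inequalities (5) and use that $\Sigma$ is a convex cone. The last claim is Theorem 1. ∎

The merging rule of [1] is slightly different. For constraints $\mathbf f\le\bar{\mathbf f}$ with $N_f$ rows, Lemma 2 turns the constraint inequality of [1, Theorem 4] into

$$y^T(2M)^{-1}y+\sum_k\sigma_k\prec2\mu\rho^2,\qquad y=(\bar{\mathbf f}-M\mathbf 1-\mu\mathbf 1)\rho-\mathbf f,\tag{12}$$

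with a scalar $\mu$ and a diagonal $M\succ0$ as extra variables.

**Corollary 1.** Feasibility of (12) over policies, multipliers, $M$ and $\mu$ is an LMI problem. Suppose the specifications are scalar and the rows are $\pm\mathbf z^i\le\beta$, so that $N_f=2m$. Then (12) can be satisfied with any policy that certifies $\mathbf z$ at level $\beta\sqrt{m/(2m-1)}$. In particular, it is feasible whenever $\beta>\sqrt{N_f-1}\,\beta_{\rm sep}$.

*Proof.* Inequality (12) has the form (6), with weights, centres and $\theta$ affine in $(M,\mu)$. Thus Theorem 1 applies. Next take $M=\mu I$ and $2\mu=s:=2m\beta/(2m-1)$. Multiplying (12) by $s/2$ gives

$$\|\mathbf z\|^2+\frac s2\sum_k\sigma_k\prec\left(\frac{s^2}2-m(\beta-s)^2\right)\rho^2=\frac{m\beta^2}{2m-1}\rho^2 .$$

The final claim follows from (11). ∎

## V. Complexity Analysis

For $m,N\ge2$, define

$$J=\lfloor N/4\rfloor,\qquad c_N=\max\left\{\frac14,\frac{J-2}{J+2}\right\},\qquad \alpha_{m,N}=\sqrt{1+(m-1)c_N}.$$

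Then $\alpha_{m,2}=\sqrt{m+3}/2$ and $m(1-16/N)\le\alpha_{m,N}^2<m$.

**Theorem 3.** Fix $m\ge2$ and $N\ge2$, and let the plant, with rational data, be the input. It is NP-hard to distinguish

$$\beta_{\rm sep}\le1\qquad\text{from}\qquad\beta_{\rm rob}\ge\alpha_{m,N}.$$

This holds for time-invariant dynamics with full blocks only, no additive disturbance, and scalar terminal specifications. Hence, unless P = NP, for $1\le\alpha<\alpha_{m,N}$ no polynomial-time algorithm always returns a number $\beta$ with $\beta_{\rm rob}\le\beta\le\alpha\beta_{\rm sep}$.

**Remark 1.** The second alternative concerns the true worst case. The theorem therefore covers every method that returns a policy (2) together with a valid bound, whether it uses multipliers, tubes or another test. Since $\alpha_{m,N}\to\sqrt m$, the factor in Theorem 2 is the exact threshold.

The proof uses a plant in which a matrix is stored from one step to the next. Its symmetric part is stored exactly. Its skew part passes through an uncertain channel built from a Boolean formula. A satisfying assignment lets the controller decode that channel. Without one, the uncertainty can erase the skew part and gradually move the energy of all rows into a single row.

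### A. The Plant

We reduce from 3-SAT. As in Karp's reduction to the clique problem [16], we use the fact that a formula is satisfiable exactly when one literal can be selected from each clause with no two complementary. Let $O_v^+$ and $O_v^-$ be the positive and negative occurrences of the variable $v$.

The state consists of a scalar $\kappa$, a symmetric matrix $Z$, and skew-symmetric matrices $F$ and $F_v$, one for each variable. All matrices are $m\times m$.

The input consists of a skew-symmetric matrix $U$ and two scalars per clause. For the three occurrences $o$ in a clause, let $b_o$ denote these two scalars and $\kappa$ minus their sum. Thus the $b_o$ of each clause sum to $\kappa$.

Put $Q=Z+U$. The uncertainty channels define a matrix $T$ and skew-symmetric matrices $W_o$ by

$$T^{(i)}=\Delta^iQ^{(i)},\qquad (W_o)_{il}=\delta_{o,il}\,b_o\quad(i<l).$$

Here each $\Delta^i$ is a full $m\times m$ block and each $\delta_{o,il}$ is a $1\times1$ block. The dynamics are

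$$
\begin{aligned}
\kappa^+&=\kappa, & F^+&=\operatorname{skw}T+3m\sum_v\sum_{o\in O_v^+}W_o,\\
Z^+&=\operatorname{sym}T,\quad & F_v^+&=\sum_{o\in O_v^+}W_o-\sum_{o\in O_v^-}W_o .
\end{aligned}\tag{13}
$$

Initially $\kappa=1$, $Z=I$ and $F=F_v=0$. There is no uncertainty at time $N$, and $\mathbf z^i=(Z_N)_{ii}$. This plant has the form (1) and is constructed in polynomial time.

### B. Satisfiable Formulas

**Lemma 3.** If the formula is satisfiable, then $\beta_{\rm sep}\le1$.

*Proof.* Fix a satisfying assignment. In each clause, set $b_o=\kappa$ for one true occurrence and $b_o=0$ for the others. Set

$$U=F-3m\sum_{v\text{ true}}F_v .$$

This is a static linear feedback. By (13),

$$Q_0=\rho I,\qquad Q_{k+1}=T_k+3m\sum_{o\text{ false}}W_{o,k}.\tag{14}$$

Fix $i$ and put

$$\sigma^*=\sum_{k<N}\left(\|Q_k^{(i)}\|^2-\|T_k^{(i)}\|^2\right).$$

Let $\omega$ be the sum of $(W_{o,k})_{jl}^2$ over all $k<N$, all $j<l$ and all false $o$. On the subspace $\omega=0$, the sum $\sigma^*$ telescopes to $\rho^2-\|T_{N-1}^{(i)}\|^2$. Hence $|\mathbf z^i|^2+\sigma^*\le\rho^2$ there.

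By causality, $\|q_k\|^2\le c_0(\rho^2+\sum_{j<k}\|p_j\|^2)$ for some $c_0$. So for small $\eta>0$ and some $C$,

$$\sigma^0:=\sum_{k<N}\eta^k(\|q_k\|^2-\|p_k\|^2)\prec C\rho^2 .$$

For each $\varepsilon>0$, Lemma 1(b) now gives $c>0$ with

$$|\mathbf z^i|^2+\sigma^*+\varepsilon\sigma^0-c\,\omega\prec(1+\varepsilon C)\rho^2 .$$

Since $b_o=0$ for false $o$, the term $-\omega$ is a sum of the multiplier terms $b_{o,k}^2-(W_{o,k})_{jl}^2$. Every block has positive weight because of $\varepsilon\sigma^0$. This is therefore a certificate (5), and $\varepsilon$ is arbitrary. ∎

### C. Transfer between Two Rows

Let $d=(d_1,\dots,d_{N-1})$ be a real sequence. Two accounts start at $(E,E')=(1,0)$. Move $k$ chooses $t,t'\ge0$ with $t^2\le E$ and $t'^2\le E'$, and updates

$$
\begin{aligned}
E&\leftarrow E-t^2+(1-d_k)^2(t+t')^2,\\
E'&\leftarrow E'-t'^2+d_k^2(t+t')^2 .
\end{aligned}\tag{15}
$$

Let $g(d)$ be the largest possible final value of $E'$. It exists by compactness.

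**Lemma 4.** For every $d$, we have $g(d)+g(1-d)\ge2c_N$.

For constant $d$, the idea is the familiar one behind the quantum Zeno effect: many nearly parallel projections turn a vector with little loss. The proof must also handle arbitrary time-varying $d$.

*Proof.* The move $t=t'=0$ changes nothing. Playing $(t,t')=(1,0)$ first and then idling gives $g(d)\ge d_1^2$. Hence $g(d)+g(1-d)\ge1/2$.

Now let $J\ge1$ and $r_k=|d_k|/(|d_k|+|1-d_k|)$. We claim that if $a\in[0,1]$ and $r_k\ge a$ for at least $2J$ moves, then

$$g(d)\ge\phi(a):=\frac{aJ-1}{(1-a)J+1}=\frac{J}{(1-a)J+1}-1.\tag{16}$$

To see that the claim suffices, let $a$ be the median of $r_1,\dots,r_{4J-1}$. Replacing $d$ by $1-d$ replaces $r_k$ by $1-r_k$. Since $\phi$ is convex,

$$g(d)+g(1-d)\ge\phi(a)+\phi(1-a)\ge2\phi(1/2)=2\,\frac{J-2}{J+2}.$$

It remains to prove (16), which is trivial for $a=0$. Let $a>0$. Call $2J$ of the moves with $r_k\ge a$ active, and idle on all other moves. For $\nu=0,\dots,2J$, put

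$$s_\nu=\min\{\nu,2J-\nu\},\qquad y_\nu=(1-a)s_\nu,\qquad y'_\nu=as_\nu .$$

Note that $\sum_\nu s_\nu=J^2$. By homogeneity we may start from

$$E=\sum_{\nu=1}^{2J}(2y_\nu+1)=2(1-a)J^2+2J$$

and divide by this number at the end.

Suppose the $\nu$-th active move occurs at time $k$. Put $h=y'_\nu|1-d_k|/|d_k|$, so that $h\le y_\nu$ because $r_k\ge a$. Play

$$t=\sqrt{h^2+2y_\nu+1},\qquad t'=\max\{y'_\nu-1,0\}.$$

Then $h+1\le t\le y_\nu+1$, and hence

$$t+t'\ge h+y'_\nu\ge y'_\nu/|d_k| .$$

The last terms in (15) are therefore at least $h^2$ and $y_\nu'^2$, respectively. Thus $E$ falls by at most $2y_\nu+1$. The account $E'$ changes by at least $2y'_\nu-1$ and is at least $y_\nu'^2$ after the move.

These moves are legal by induction. Before active move $\nu$, we have $E'\ge y_{\nu-1}'^2\ge t'^2$. Since $y_{j+1}+1\ge y_j$ and $y_{2J}=0$, we also have

$$E\ge\sum_{j=\nu}^{2J}\left((y_j+1)^2-y_j^2\right)\ge(y_\nu+1)^2\ge t^2 .$$

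At the end $E'\ge2aJ^2-2J$, which gives (16). ∎

### D. Unsatisfiable Formulas

**Lemma 5.** If the formula is unsatisfiable, then $\beta_{\rm rob}\ge\alpha_{m,N}$.

*Proof.* Fix a policy. We may assume that $|\mathbf z^i|\le\sqrt m$ for all $i$ and all admissible uncertainties, since otherwise this policy already exceeds $\alpha_{m,N}$.

*Step 1: erasing the skew part.* On every admissible trajectory, $\|Q_k^{(i)}\|\le\sqrt m$ for $k<N$. Indeed, $\Delta_k^i$ could rotate this row onto its diagonal entry. Taking $\Delta^i=I$ afterwards preserves that entry until time $N$, because $U_{ii}=0$. Consequently, the entries of $\operatorname{skw}T_k$ have modulus at most $m$.

Given any sequence of blocks $\Delta_k^i$, choose the scalar blocks recursively as follows. At time $k$, each clause has an occurrence with $|b_o|\ge1/3$. Since the formula is unsatisfiable, two such occurrences $o,o'$ are complementary. We can therefore admissibly set

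$$W_o=W_{o'}=-\frac{\operatorname{skw}T_k}{3m}$$

and set the other $W$ matrices to zero. By (13), $F$ and all $F_v$ remain zero.

On these trajectories, $Q_k$ is a fixed affine function of $Z_0,\dots,Z_k$. Let $2d_{il,k}$ be the coefficient of the state coordinate $(Z_k)_{il}=(Z_k)_{li}$ in $(Q_k)_{il}$. Since $U_k$ is skew-symmetric,

$$d_{il,k}+d_{li,k}=1.\tag{17}$$

*Step 2: averaging out the other gains.* Let $\Omega_0,\dots,\Omega_N$ be independent symmetric matrices with unit diagonal and independent uniform signs above it. For deterministic contractions $\Theta_k^i$, take

$$\Delta_k^i=\operatorname{diag}(\Omega_{k+1}^{(i)})\,\Theta_k^i\,\operatorname{diag}(\Omega_k^{(i)}).$$

Put $\tilde Q_k=\Omega_k\circ Q_k$ and $\tilde T_k=\Omega_{k+1}\circ T_k$. Then

$$\tilde T_k^{(i)}=\Theta_k^i\tilde Q_k^{(i)},\qquad Z_{k+1}=\Omega_{k+1}\circ\operatorname{sym}\tilde T_k .$$

By induction, $\tilde T_k$ and $Z_0,\dots,Z_k$ depend only on $\Omega_0,\dots,\Omega_k$. For $i\ne l$, averaging $(\tilde Q_{k+1})_{il}$ over $\Omega_{k+1}$ removes the constant term, all past states and all other entries of $Z_{k+1}$. On the diagonal there are no such terms.

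The means $\bar Q_k=\mathbb E\tilde Q_k$ and $\bar T_k=\mathbb E\tilde T_k$ therefore satisfy

$$
\begin{gathered}
\bar Q_0=I,\qquad \bar T_k^{(i)}=\Theta_k^i\bar Q_k^{(i)},\qquad \mathbb E\,\mathbf z^i=(\bar T_{N-1})_{ii},\\
(\bar Q_k)_{il}=d_{il,k}\left((\bar T_{k-1})_{il}+(\bar T_{k-1})_{li}\right)\quad(1\le k<N).
\end{gathered}\tag{18}
$$

By choosing the $\Theta_k^i$, we can make $\bar T_k$ any matrix with the same row norms as $\bar Q_k$.

*Step 3: concentrating the energy.* Fix $i$. For each $l\ne i$, run optimal moves in (15) for the sequence $d_{il}=(d_{il,k})_k$, with accounts $(E_l,E_l')$. We maintain the following invariant after move $k$:

$$\|\bar Q_k^{(l)}\|^2=E_l\quad(l\ne i),\qquad \|\bar Q_k^{(i)}\|^2=1+\sum_{l\ne i}E_l' .$$

It holds for $k=0$. To realize the moves $(t_l,t_l')$ at time $k$, set

$$(\bar T_{k-1})_{li}=t_l,\qquad(\bar T_{k-1})_{il}=t_l' .$$

Set the other off-diagonal entries to zero, and choose the diagonal entries to give the required row norms. This is possible because the moves are legal. Equations (17) and (18) then reproduce (15), so the invariant persists.

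Finally, let $\Theta_{N-1}^i$ rotate row $i$ onto its diagonal entry. Some realization of the signs has $|\mathbf z^i|\ge|\mathbb E\,\mathbf z^i|$, so

$$\max_\Delta|\mathbf z^i|^2\ge1+\sum_{l\ne i}g(d_{il}).$$

By (17) and Lemma 4, the average of the right side over $i$ is at least $1+(m-1)c_N$. ∎

Lemmas 3 and 5 prove Theorem 3. The result transfers to both formulations in [1].

**Corollary 2.**

(a) For a given cost bound, feasibility of the pair of inequalities in [1, Theorem 4] is NP-hard, already for $N=2$.

(b) For scalar specifications, let $\beta_{\rm row}$ be the infimal level at which the row-by-row inequalities of [1, Theorem 1] certify $\pm\mathbf z^i\le\beta$. Theorem 3 holds with $\beta_{\rm row}$ in place of $\beta_{\rm sep}$.

*Proof.* (a) Take $m=N=2$, the cost bound $|\mathbf z^1|\le1.1$ and the constraints $\pm\mathbf z^2\le1.1$. If the formula is satisfiable, the policy of Lemma 3 satisfies the cost inequality. It also satisfies (12), by Corollary 1 applied to the single specification $\mathbf z^2$. Otherwise no policy meets both requirements, because $\alpha_{2,2}>1.1$.

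(b) It suffices to show $\beta_{\rm rob}\le\beta_{\rm row}\le\beta_{\rm sep}$. The first inequality is [1, Theorem 1]. For the second, take (4) with $\Lambda=1$ and $\Gamma=\beta^2$. Evaluate its quadratic form at $(\mp\beta\xi,\xi,2\beta\eta,2\beta\zeta)$ and divide by $2\beta$. The result is the row inequality for $\pm\mathbf z^i\le\beta$, with multiplier $2\beta(S,R,G)$. ∎

## VI. Disturbance Feedback and Infinite Horizon

### A. Disturbance Feedback

In (13), the state does not determine past values of $p$. This feature is not the cause of hardness. When $B_p$ has full column rank, the policies (2) include all affine feedback from past values of $p$.

**Theorem 4.** If one repeated scalar block is allowed, Theorem 3 holds at horizon $2N$, with the same gap $\alpha_{m,N}$, for plants whose $B_p$ has full column rank.

*Proof.* Write (13) as $\kappa^+=\kappa$ and $\xi^+=Bp$, where $\xi=(Z,F,(F_v))$. Replace it by

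$$\kappa^+=\kappa,\qquad\zeta^+=p,\qquad\xi^+=p',\qquad p'=\delta'q',\qquad q'=B\zeta,$$

with $\zeta_0=0$ and $\mathbf z^i=(Z_{2N})_{ii}$. The new matrix $B_p$ has full column rank.

Suppose the formula is satisfiable. Use the feedback of Lemma 3, and let $V(\xi)=\|Q^{(i)}\|^2$ under that feedback. Form $\sigma^*$ from $\|Q^{(i)}\|^2-\|T^{(i)}\|^2$ at even times and $V(q')-V(p')$ at odd times. Where $\omega=0$, it telescopes to $\rho^2-V(\xi_{2N})\le\rho^2-|\mathbf z^i|^2$. The rest of the proof of Lemma 3 applies unchanged.

Suppose the formula is unsatisfiable. Take $p=0$ at odd times and $\delta'=0$ at even times. Step 1 of Lemma 5 applies at even times, with $\delta'=1$ at odd times used for the norm bound.

In Step 2, also draw independent uniform signs $s_1,\dots,s_{N-1}$, and put $s_0=s_N=1$. Use $\delta'=s_k$ at time $2k-1$ and the full blocks $s_k\Delta_k^i$ at time $2k$. With $\tilde Q_k=s_k\Omega_k\circ Q_{2k}$ and $\tilde T_k=\Omega_{k+1}\circ T_{2k}$, we get

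$$Z_{2k}=s_k\,\Omega_k\circ\operatorname{sym}\tilde T_{k-1}.$$

For $1\le k<N$, averaging $\tilde Q_k$ over $s_k$ removes the constant term and all earlier states. Averaging over $\Omega_k$ then gives (18). Step 3 is unchanged. ∎

### B. Infinite Horizon

Let (1) be time invariant, with $\bar d_k=0$, $\bar z_k=0$ and $D_{zp}=0$. Partition $z_k$ into $z_k^1,\dots,z_k^m$, and require $\|z_k^i\|\le\beta$ for all $k\ge0$. A gain $u=Kx$ certifies $z^i$ at level $\beta$ if some positive definite form $V$ and some $\sigma\in\Sigma$ satisfy

$$V(x^+)+\sigma(q,p)\prec V(x),\qquad\|z^i\|^2\le V(x),\qquad V(x_0)<\beta^2.\tag{19}$$

This is an invariant-ellipsoid certificate of the kind used in [4]. Define $\beta^\infty_{\rm sep}$ and $\beta^\infty_{\rm one}$ from (19) as before. Let $\beta^\infty_{\rm rob}$ be the infimum, over all policies (2), of the worst-case value of $\sup_{i,k}\|z_k^i\|$.

**Theorem 5.** These levels satisfy (11), and $\beta^\infty_{\rm one}$ is given by an SDP. For fixed $m\ge2$ and $1<\alpha<\sqrt m$, it is NP-hard to distinguish $\beta^\infty_{\rm sep}\le1$ from $\beta^\infty_{\rm rob}\ge\alpha$.

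*Proof.* The chain (11) follows as in Theorem 2, by adding the pairs $(V,\sigma)$. The substitutions $V=x^TX^{-1}x$, $Y=KX$ and $x=Xw$ turn (19) into LMIs, by Lemma 2 and Schur complements.

Choose $N$ and a rational $\lambda\in(0,1)$ with $\lambda^N\alpha_{m,N}\ge\alpha$. Multiply the right sides of (13) by $\lambda$, and put $z^i=Z_{ii}$. Dividing all signals at time $k$ by $\lambda^k$ recovers (13). By Lemma 5, an unsatisfiable formula gives $\beta^\infty_{\rm rob}\ge\alpha$.

For a satisfiable formula, use the gain of Lemma 3. Let $\omega$ now be the sum of $(W_o)_{jl}^2$ over $j<l$ and false $o$ at a single time. Put

$$V_i=\|Q^{(i)}\|^2,\qquad\sigma_i=\lambda\left(\|Q^{(i)}\|^2-\|T^{(i)}\|^2\right)-c\,\omega .$$

Since $\lambda^2<\lambda<1$, the scaled form of (14) and Lemma 1(b) give

$$V_i(x^+)+\sigma_i-V_i(x)\le-\eta\|T^{(i)}\|^2$$

for large $c$ and small $\eta>0$.

Let $(V^0,\sigma^0)$ be the sum of these $m$ pairs and the pair

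$$\Big(\kappa^2,\ \eta\sum_{o,\,j<l}\big(b_o^2-(W_o)_{jl}^2\big)\Big).$$

Then $\sigma^0\in\Sigma$. Since $|b_o|\le|\kappa|$ and $\kappa^+=\lambda\kappa$, for small $\eta$ we have

$$V^0(x^+)+\sigma^0-V^0(x)\le-\eta(\kappa^2+\|p\|^2).$$

The next state is linear in $(\kappa,p)$. So adding a small positive multiple of $\|x\|^2$ to $V^0$ makes the left side negative definite in $(x,p)$. The pair $(V_i+\varepsilon V^0,\ \sigma_i+\varepsilon\sigma^0)$ then satisfies (19) whenever $\beta^2>1+\varepsilon V^0(x_0)$. Hence $\beta^\infty_{\rm sep}\le1$. ∎

## VII. Examples

### A. Example 1

Let $N=0$, $q=\mathbf 1\in\mathbb R^m$, $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$ and $\mathbf z^i=p_i$. Then $\beta_{\rm sep}=1$ and $\beta_{\rm one}=\sqrt m$.

The factor in Corollary 1 is also attained. The LMI form of (12) is invariant under permutations and sign changes of the $p_i$, so we may average to obtain $M=aI$. Put $s=a+\mu$ and evaluate (12) at $\rho=1$, $p=\mathbf 1$. This gives

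$$m<2a\mu-m(\beta-s)^2\le\frac{s^2}2-m(\beta-s)^2\le\frac{m\beta^2}{2m-1}.$$

For two-sided constraints, the merging rule of [1], solved exactly, thus has worst-case factor $\sqrt{2m-1}$. This is within $\sqrt2$ of the threshold.

### B. Example 2

The restriction to affine policies in Lemma 5 is essential. In the plant (13), choose a skew-symmetric $U_k$ such that every row of $Z_k+U_k$ has norm at most one. This convex problem is feasible at $k=0$. By induction it stays feasible, since $\operatorname{skw}T_{k-1}$ is a solution. The resulting nonlinear feedback attains level one for every formula.

## VIII. Conclusion

For causal affine state feedback with $m\ge2$ norm specifications, one SDP comes within a factor $\sqrt m$ of the best design with separate multipliers. Unless P = NP, no polynomial-time method guarantees a smaller constant factor on all plants and horizons. The same holds for infinite-horizon design by invariant ellipsoids.

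Two questions remain open. At a fixed horizon, the threshold has only been located between $\alpha_{m,N}$ and $\sqrt m$. Also, the upper bound is relative to $\beta_{\rm sep}$. When the two sides of a constraint have different multipliers, as in $\beta_{\rm row}$, only the lower bound has been proved.

## References

[1] A. Georgiou, F. Tahir, I. M. Jaimoukha and S. A. Evangelou, "Computationally efficient robust model predictive control for uncertain system using causal state-feedback parameterization," arXiv:2208.08431, 2022.

[2] P. J. Goulart, E. C. Kerrigan and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

[3] C. Scherer, P. Gahinet and M. Chilali, "Multiobjective output-feedback control via LMI optimization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[4] M. V. Kothare, V. Balakrishnan and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, 1996.

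[5] D. Gramlich, C. W. Scherer and C. Ebenbauer, "Robust differential dynamic programming," arXiv:2205.12632, 2022.

[6] D. Gramlich, C. W. Scherer, H. Häring and C. Ebenbauer, "Synthesis of constrained robust feedback policies and model predictive control," arXiv:2310.11404, 2023.

[7] F. Tahir and I. M. Jaimoukha, "Causal state-feedback parameterizations in robust model predictive control," *Automatica*, vol. 49, 2013.

[8] O. Toker and H. Özbay, "On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback," *Proc. American Control Conf.*, 1995.

[9] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[10] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[11] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

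[12] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821, 2026.

[13] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[14] A. Packard, K. Zhou, P. Pandey, J. Leonhardson and G. Balas, "Optimal, constant I/O similarity scaling for full-information and state-feedback control problems," *Systems Control Lett.*, vol. 19, 1992.

[15] C. Scherer and S. Weiland, *Linear Matrix Inequalities in Control*, lecture notes, Dutch Institute of Systems and Control.

[16] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.
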